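# Favoritism Gives Itself Away: Dueling Bandits with Arm-Dependent Evaluator Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits with biased evaluators, each evaluator reverses the outcome of a duel with an unknown probability. If this probability is the same for all arms, the feedback cannot distinguish the true preferences from their reverse. We show that letting it depend on the winning arm, which looks like a further obstacle, usually removes the ambiguity. With $M$ evaluators and $K\ge3$ arms, almost every instance is determined by its feedback when $(M-1)(K-3)>2$, and almost none is when $(M-1)(K-3)<2$. No gold labels or honest majority are needed. For Bradley–Terry (BT) arms we characterize the identifiable instances exactly; one evaluator and four arms generically suffice. For BT arms with bounded weights and long horizons, the minimax weak regret is $\tilde\Theta(\sqrt{KT}/\sigma)$ and the minimax average regret is $\tilde\Theta((K/\sigma^2)^{1/3}T^{2/3})$, where $\sigma$ is the distance of the feedback from rank one. For general preferences, six generic arms suffice to reach the rate $\tilde O(K^{1/3}T^{2/3})$ of perfect evaluators, under two nondegeneracy conditions. Finally, if the bias depends additively on both the winner and the loser, two evaluators and nine arms generically determine the preferences up to one scalar.

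## 1 Introduction

### 1.1 Motivation and Background

A dueling bandit [2] learns from comparisons between two arms. For example, a company shows a user the answers of two language models and asks which is better. Tang, Zhou and Huang [1] studied this problem with biased users. Following Crowd-BT [3], they let evaluator $m$ report the true outcome with probability $\eta_m$.

Such an evaluator treats all arms alike. A real user may readily acknowledge a win by one model and be reluctant to acknowledge a win by another. Arm-dependent bias is listed in [1] as a limitation. We ask whether it can be a *source of information* about the ground truth.

Earlier work suggests that it cannot. With one unknown signed reliability per evaluator [1, 3–6], honest evaluators look exactly like attackers facing the reversed preferences. Hosseini et al. [5] prove identifiability up to an affine map of either sign, and select the sign through a reliable majority. Yu et al. [7] allow judge-specific disagreement, but around a consensus ranking. Xu et al. [8] show that a bias added to an item's score cannot be separated from its quality by comparisons alone. We know of no result that recovers the preference matrix, or bounds the regret, under unknown arm-dependent flip probabilities.

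### 1.2 Solution and Approach

We consider two questions.

**Q1** When does feedback with unknown arm-dependent bias determine the true preferences?

**Q2** When it does, how small can the regret be?

The difficulty in Q1 is that the unknowns enter bilinearly and we need global uniqueness. Geometrically, we see one point on each segment of an unknown configuration and must recover the endpoints. The closest work is on pinned incidence systems [12]. It concerns local uniqueness, and its configurations lack the central symmetry of ours. We use the principle that one surplus generic equation removes spurious solutions [13], and vertex-addition arguments from rigidity theory [14]. For BT arms we use a weighted form of the triangle sums of Hodge ranking [15].

The difficulty in Q2 is that duels between two arms do not by themselves reveal which is better. Moreover, for BT arms the biases are never identifiable. We therefore cancel them without estimating them.

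Our contributions are as follows.

- We characterize identifiability for BT arms (Theorem 1).
- We give an efficient algorithm for BT arms, and lower bounds that match it up to a logarithmic factor (Theorems 2 and 3). The lower bounds hold even if every evaluator is better than random on every arm.
- We find the identifiability threshold for general preferences (Theorem 4), and treat bias that depends on both arms (Theorem 5).
- We obtain regret $\tilde O(K^{1/3}T^{2/3})$ for general preferences (Theorem 6), which is the minimax rate with perfect evaluators [10].

The $\tilde O(\sqrt T)$ cumulative average regret stated in [1] for general preferences conflicts with the $\Omega(T^{2/3})$ lower bounds of [10, 11]. We do not use it as a benchmark.

## 2 System Setup

There are $K\ge3$ arms, $M$ evaluators and $T\ge2$ rounds. In round $t$, an independent uniformly random evaluator $m_t$ arrives and is observed. On $\mathbb R^M$ we use the inner product $\langle u,v\rangle=\frac1M\sum_m u(m)v(m)$ and its norm.

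**Arm Model:** Arm $i$ truly beats arm $j$ with probability $p_{ij}=1-p_{ji}$. Write $P=(p_{ij})$ and $x_{ij}=2p_{ij}-1$. The Borda score is $\theta_i=\frac1{K-1}\sum_{j\ne i}p_{ij}$, and $\Delta_i=\max_k\theta_k-\theta_i$.

**Evaluator Bias Model:** When $i$ truly beats $j$, evaluator $m$ says so with probability $\eta_{m,ij}$, and otherwise says the opposite. Let $Z=1$ if the report favors $i$ and $Z=-1$ otherwise. Let $y_{ij}(m)$ be the mean of $Z$ for evaluator $m$, with $y_{ii}=0$. We call the vectors $y_{ij}\in\mathbb R^M$ the *feedback*. They determine the law of everything the agent sees.

Unless stated otherwise, we assume **winner bias**: $2\eta_{m,ij}-1=a_i(m)$ for unknown $a_i\in[-1,1]^M$. As in the Dawid–Skene model [9], the error rate depends on the true answer. Then

$$y_{ij}=p_{ij}a_i-p_{ji}a_j.\tag{1}$$

The model of [1] is the case $a_1=\dots=a_K$. There, $(P,a)$ and $(P^\top,-a)$ have the same feedback.

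We also consider **additive bias**: $2\eta_{m,ij}-1=a_i(m)+\bar a_j(m)$. With the *expertise* $r_i=(a_i+\bar a_i)/2$ and the *favor* $f_i=(a_i-\bar a_i)/2$, this gives

$$y_{ij}=x_{ij}(r_i+r_j)+f_i-f_j.\tag{2}$$

**Definition 1** (Identifiability). *A matrix $P'$ is compatible with an instance if it produces the same feedback under some bias in the model. The instance is identifiable if only $P$ is compatible with it.*

"Almost every" refers to Lebesgue measure on the parameters. The competing instances are always arbitrary, not just generic.

**Arm Selection and Regret:** The agent selects arms $i_t,j_t$, possibly equal, and observes the report. The cumulative average and weak regrets are

$$R^A_T=\mathbb E\sum_{t=1}^T\frac{\Delta_{i_t}+\Delta_{j_t}}2,\qquad R^W_T=\mathbb E\sum_{t=1}^T\min\{\Delta_{i_t},\Delta_{j_t}\}.$$

## 3 Bradley–Terry Case

In this section all preference matrices have the form $p_{ij}=w_i/(w_i+w_j)$ with $w_i>0$, as in the experiments of [1]. Put $b_i=w_ia_i$. Then (1) becomes

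$$y_{ij}=\frac{b_i-b_j}{w_i+w_j}.\tag{3}$$

Hence, whatever the biases are,

$$(w_i+w_j)y_{ij}+(w_j+w_k)y_{jk}+(w_k+w_i)y_{ki}=0.\tag{4}$$

Every evaluator, including an attacker, thus supplies correct linear equations for $w$.

### 3.1 Arm Performance Identification

Let $d$ be the dimension of the span of the $y_{ij}$. If $d=1$, write $b_i=b_1+\beta_iu$ with $u\ne0$ and $\beta\in\mathbb R^K$. Products and powers of vectors in $\mathbb R^K$ are entrywise.

**Theorem 1** (Identifiability of BT Arms). *Suppose $|a_i(m)|<1$ for all $i,m$. The instance is identifiable if and only if either $d\ge2$, or $d=1$ and the vectors $\mathbf 1,\beta,\beta^2,w^2$ are linearly independent.*

The proof is in Appendix A. In particular, almost every instance with one evaluator and $K\ge4$ is identifiable. An anonymous crowd acts as one evaluator with averaged bias, so evaluator identities are not needed for this conclusion. The model of [1] is exceptional because there $\beta$ is an affine function of $w$.

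To quantify the condition $d\ge2$, define the *diversity*

$$\sigma=\min_{u\ne0}\ \max_{i,j}\ \operatorname{dist}(y_{ij},\mathbb Ru).$$

It depends only on the feedback, and it is zero in the model of [1]. For the rest of this section, $\sigma>0$ is unknown and $w\in[1,\kappa]^K$ for a known $\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$.

### 3.2 Bias-Cancelling Elimination Algorithm

**1) Feedback Estimation:** We use a median-of-means estimator [16].

**Lemma 1** (Feedback Estimator). *Let $\Pi$ be the orthogonal projection onto a subspace $H\subseteq\mathbb R^M$, and let $0<\rho\le1$. From $O(\rho^{-2}\dim H\log T)$ duels of $(i,j)$ one can estimate $\Pi y_{ij}$ within $\rho$, with failure probability at most $T^{-2}$.*

Let $\mathcal E$ be the event that all completed estimates are accurate. Then $\Pr(\mathcal E)\ge1-1/T$.

**2) Anchor Search:** For $\rho=1,\frac12,\frac14,\dots$, estimate every $y_{1j}$ within $\rho$. Let $j_1$ maximize $\|\hat y_{1j}\|$. Let $j_2$ maximize $\operatorname{dist}(\hat y_{1j},\mathbb R\hat y_{1j_1})$, and call this maximum $h$. Stop once $h\ge10\rho$, and set

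$$J=\{1,j_1,j_2\},\qquad H=\operatorname{span}(\hat y_{1j_1},\hat y_{1j_2}),\qquad\gamma=h/(6\kappa).$$

**Lemma 2** (Anchors). *On $\mathcal E$, the search takes $O(KM\sigma^{-2}\log T)$ duels and gives $\gamma\ge\sigma/(14\kappa^2)$. For every arm $\ell$ and unit vector $\nu\in H$, some $j\in J$ has $|\langle\nu,y_{\ell j}\rangle|\ge\gamma$.*

**3) Arm Comparison:** To compare $i$ with $\ell$ at accuracy $\epsilon\le1$, estimate the projections onto $H$ of $y_{i\ell}$, and of $y_{ij}$ and $y_{\ell j}$ for $j\in J$, within $\rho=\gamma\epsilon/(6\kappa)$. Call the estimates $z_{i\ell},z_{ij},z_{\ell j}$. Choose a unit vector $\nu\in H$ orthogonal to $z_{i\ell}$, and $j\in J$ maximizing $|\langle\nu,z_{\ell j}\rangle|$. Return

$$\hat s=1-\frac{\langle\nu,z_{ij}\rangle}{\langle\nu,z_{\ell j}\rangle}.$$

The vector $\nu$ is a signed mixture of evaluators that is indifferent between $i$ and $\ell$. Against a third arm, the two numerators in (3) then agree. The stronger arm is the one on which the mixture is *less* decisive.

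**Lemma 3** (Comparison). *On $\mathcal E$, $\left|\hat s-\frac{w_i-w_\ell}{w_i+w_j}\right|\le\epsilon$. The comparison takes $O(\gamma^{-2}\epsilon^{-2}\log T)$ duels, each containing $i$ or $\ell$.*

The three lemmas are proved in Appendix B.

**4) Algorithm Details:** Run the anchor search and make all arms active. Phase $k=1,2,\dots$ uses accuracy $\epsilon_k=2^{-k}$ and makes two passes over the active arms.

1. Start with any active leader $\ell$. Compare each other active arm $i$ with the current leader, and make $i$ the leader if $\hat s>\epsilon_k$.
2. Compare each other active arm with the final leader, and deactivate it if $\hat s<-\epsilon_k$.

If one arm remains, play it against itself thereafter. For average regret, also stop after the first phase with $\epsilon_k\le\epsilon_*:=(K\log T/(\gamma^2T))^{1/3}$, and then play the leader against itself.

### 3.3 Regret Analysis

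**Theorem 2** (Upper Bounds). *The two versions of the algorithm satisfy, respectively,*

$$R_T^W=O\Big(\frac{\sqrt{KT\log T}}{\sigma}+\frac{KM\log T}{\sigma^2}\Big),\qquad R_T^A=O\Big(\Big(\frac{K\log T}{\sigma^2}\Big)^{1/3}T^{2/3}+\frac{KM\log T}{\sigma^2}\Big).$$

**Theorem 3** (Lower Bounds). *Let $K\ge4$, $M\ge2$ and $0<\sigma_0\le1/20$. Over the instances with $w\in[1,2]^K$, $\sigma\ge\sigma_0$ and all $\eta_{m,ij}\ge5/8$, every algorithm has*

$$\sup R_T^W\ge c\min\{T,\sqrt{KT}/\sigma_0\},\qquad\sup R_T^A\ge c\min\{T,(K/\sigma_0^2)^{1/3}T^{2/3}\},$$

*where $c>0$ is a universal constant.*

The proofs are in Appendices C and D. The bounds match up to a factor $O(\sqrt{\log T})$ once $T\ge KM^2\sigma_0^{-2}\log T$. For bounded $M$ they match at every horizon, because regret is at most $T$. Thus the minimax rates are set by diversity, and promising that all evaluators are better than random does not improve them.

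## 4 General Preference Case

We now allow any matrix $P$, with no transitivity assumption.

### 4.1 Arm Performance and Bias Identification

By (1), $y_{ij}$ lies on the segment from $a_i$ to $-a_j$, and $p_{ij}$ is its position on that segment.

**Theorem 4** (Identifiability Threshold). *Let $D=(M-1)(K-3)$. For almost every winner-bias instance:*

*(i) if $D>2$, the feedback determines both $P$ and $a$;*

*(ii) if $D=2$, finitely many matrices are compatible;*

*(iii) if $D<2$, infinitely many matrices are compatible.*

The proof is in Appendix E. Two evaluators suffice for six or more arms, three for five arms, and four for four arms.

Under additive bias, (2) is unchanged by $(x,r)\mapsto(x/\lambda,\lambda r)$. This ambiguity is already present in [1]. The next result shows that it is generically the only one.

**Theorem 5** (Additive Bias). *Let $M\ge2$ and $K\ge9$. For almost every $(x,r)$ and every $f$, each $(x',r',f')$ with the same feedback has $x'=x/\lambda$ and $r'=\lambda r$ for some $\lambda\ne0$. If $M=2$ and $5\le K\le8$, almost every instance admits a compatible $x'$ that is not a multiple of $x$.*

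The proof is in Appendix F. The favor $f$ may be chosen adversarially, with knowledge of $x$ and $r$.

### 4.2 Triangulation Algorithm

Assume winner bias, $M\ge2$ and $K\ge6$. Call arms $1,\dots,6$ the *core*. A duel of $(i,j)$ gives the vector $X=MZe_{m_t}$, whose mean is $y_{ij}$. Let $n=\lceil(T/K)^{2/3}(\log T)^{1/3}\rceil$.

1. Duel each pair that contains a core arm $n$ times, and average $X$ to get $\hat y_{ij}$.
2. Fit (1) on the core by least squares. With the core estimates fixed, fit $a_i$ and $(p_{ij})_{j\le6}$ for each other arm $i$. Each fit is a global minimum over the parameter box, and its size does not depend on $K$.
3. Duel each arm $i$ against $n$ independent uniform opponents $j\ne i$, as in the Borda reduction [19]. Let $\hat\theta_i$ be the average of $\langle X+\hat a_j,\hat a_i+\hat a_j\rangle/\|\hat a_i+\hat a_j\|^2$.
4. Play an arm maximizing $\hat\theta_i$ against itself thereafter.

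### 4.3 Regret Analysis

**Theorem 6** (Regret of Triangulation). *For almost every instance on the core and every $\mu>0$, there is a constant $C$ with the following property. Consider any extension to $K$ arms with $\|a_i+a_j\|\ge\mu$ for all $i\ne j$, and $p_{ij}\ge\mu$ for $j\le6<i$. Then*

$$R_T^W\le R_T^A\le C(K\log T)^{1/3}T^{2/3}.$$

Only the core has to be generic, and the algorithm knows neither $\mu$ nor $C$. The condition on $a_i+a_j$ excludes pairs whose feedback barely depends on $p_{ij}$.

**Corollary 1** (Regret under Additive Bias). *Let $M\ge2$ and $K\ge9$. One algorithm has $R_T^A=O(\log T)$, with an instance-dependent constant, on almost every additive-bias instance in which the average of the $\eta_{m,ij}$ exceeds $1/2$.*

Both results are proved in Appendix G.

## 5 Worked Example

Take BT weights $w=(3,2,1)$. Evaluator 1 always lies. Evaluator 2 always lies too, except that she tosses a coin when arm 3 wins. The feedback is

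$$y_{12}=(-\tfrac15,-\tfrac15),\qquad y_{23}=(-\tfrac13,-\tfrac23),\qquad y_{31}=(\tfrac12,\tfrac34).$$

Both evaluators rank the arms exactly backwards. However, up to scale the only linear relation among these vectors is $5y_{12}+3y_{23}+4y_{31}=0$. By (4), the sums $w_1+w_2$, $w_2+w_3$, $w_3+w_1$ are in the ratio $5:3:4$. Hence $w\propto(3,2,1)$.

## 6 Conclusion and Limitations

Arm-dependent bias typically reveals preferences that arm-independent bias leaves ambiguous. For BT arms, the diversity of the feedback determines the minimax regret.

There are four limitations.

- Recovering the orientation without an honest majority relies on the bias being attached to the winner. Bias attached only to the loser mimics winner bias with $P^\top$. If the agent cannot exclude this, it must use the additive model, where a sign assumption is needed.
- The constants in Theorem 6 and Corollary 1 are not explicit, and we prove no matching lower bound for a fixed core.
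- We prove only finiteness in the boundary cases $(M,K)=(2,5)$ and $(3,4)$.
- The results assume that the bias model is exact, and we have not tested it on human data.

## Appendix A  Proof for Theorem 1

By (3), $d$ is the affine dimension of $\{b_i\}$. If $d=0$, the feedback vanishes, and every $P'$ is compatible by taking $a'=0$.

**The case $d\ge2$.** Suppose $b_i,b_j,b_k$ are not collinear. Then $y_{ij},y_{jk},y_{ki}$ span a plane, so (4) is their only linear relation up to scale. It determines $w_i:w_j:w_k$. Fix one such triple. Any further point lies off at least one of its three side lines, and so forms a non-collinear triple with two of its vertices. Hence $w$ is determined up to scale.

**The case $d=1$, sufficiency.** An instance $(w',b')$ has the same feedback exactly when $b'_i=b'_1+\beta'_iu$ and

$$(\beta_i-\beta_j)(w'_i+w'_j)=(w_i+w_j)(\beta'_i-\beta'_j)\quad\text{for all }i,j.\tag{5}$$

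Write $(g\wedge h)_{ij}=g_ih_j-g_jh_i$ and $q=w\beta'-\beta w'$. Expanding (5) gives

$$\mathbf1\wedge q+\beta\wedge w'+w\wedge\beta'=0.$$

Cartan's lemma states that if the $u_p$ are linearly independent and $\sum_pu_p\wedge v_p=0$, then $v_p=\sum_ls_{pl}u_l$ for a symmetric matrix $s$. Since $\mathbf 1,\beta,\beta^2,w^2$ are independent, so are $\mathbf1,\beta,w$: otherwise $w^2$ would be quadratic in $\beta$. Therefore

$$q=s_{00}+s_{01}\beta+s_{02}w,\qquad w'=s_{01}+s_{11}\beta+s_{12}w,\qquad\beta'=s_{02}+s_{12}\beta+s_{22}w.$$

Substituting into $q+\beta w'-w\beta'=0$ yields

$$s_{00}+2s_{01}\beta+s_{11}\beta^2-s_{22}w^2=0.$$

So $s_{01}=s_{11}=0$, and $w'=s_{12}w$.

**The case $d=1$, necessity.** Suppose $\mathbf 1,\beta,\beta^2,w^2$ are dependent. The vector $\beta$ is not constant, so one of three cases occurs. Each gives a real solution $(w^\circ,\beta^\circ)$ of (5) with $w^\circ\notin\mathbb Rw$.

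- If $w$ is constant, take $w^\circ=\beta$ and $\beta^\circ=\beta^2/(2w_1)$.
- If $\beta=s_0+s_1w$, take $w^\circ=1/w$ and $\beta^\circ=-s_1/w$.
- If $\mathbf1,\beta,w$ are independent, take a nontrivial relation $s_0+2s_1\beta+s_2\beta^2=s_3w^2$. Here $(s_1,s_2)\ne0$ because $w$ is not constant. Take $w^\circ=s_1+s_2\beta$ and $\beta^\circ=s_3w$.

Equation (5) is linear in $(w',\beta')$. So for small $t\ne0$, the weights $w+tw^\circ$ and the vectors $b_i+t\beta_i^\circ u$ form a valid instance with the same feedback and a different matrix. ∎

## Appendix B  Proofs for Lemmas 1–3

**Lemma 1.** The vector $MZ\,\Pi e_{m_t}$ has mean $\Pi y_{ij}$. Since the vectors $\sqrt Me_m$ form an orthonormal basis, its second moment is $\sum_m\|\Pi\sqrt Me_m\|^2=\dim H$.

Form $\lceil16\log T\rceil$ group means, each from $\lceil36\dim H/\rho^2\rceil$ samples. By Chebyshev's inequality, each is within $\rho/3$ of $\Pi y_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $T^{-2}$. Return a group mean that is within $2\rho/3$ of more than half of the group means. One exists, and it is within $2\rho/3$ of an accurate one. For $i=j$, return $0$ without dueling. ∎

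**Lemma 2.** Apply (4) to the triple $(i,j,1)$. For any line $L$ through the origin, it gives $\operatorname{dist}(y_{ij},L)\le2\kappa\max_k\operatorname{dist}(y_{1k},L)$. Hence $h\ge\sigma/(2\kappa)-\rho$ at every step. The search therefore stops by the first $\rho\le\sigma/(22\kappa)$, which gives the duel count. When it stops, $1.1h\ge\sigma/(2\kappa)$, which gives the bound on $\gamma$.

In a suitable orthonormal basis of $H$, we have $\hat y_{1j_1}=(g,0)$ and $\hat y_{1j_2}=(g',h)$ with $|g'|,h\le g$. Suppose a unit vector $\nu$ has inner product at most $t$ in absolute value with both. Then $|\nu_1|\le t/g\le t/h$ and $|\nu_2|\le2t/h$, so $t\ge h/\sqrt5$.

Thus some $k\in\{j_1,j_2\}$ has $|\langle\nu,y_{1k}\rangle|\ge h/\sqrt5-h/10\ge h/3$. By (3), $|\langle\nu,b_1-b_k\rangle|\ge2h/3$. So some $j\in\{1,k\}$ has $|\langle\nu,b_\ell-b_j\rangle|\ge h/3$. Dividing by $w_\ell+w_j\le2\kappa$ proves the claim. ∎

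**Lemma 3.** By (3),

$$y_{ij}=\lambda y_{\ell j}+\lambda'y_{i\ell},\qquad\lambda=\frac{w_\ell+w_j}{w_i+w_j}\le\kappa,\qquad\lambda'=\frac{w_i+w_\ell}{w_i+w_j}\le\kappa.$$

Since $\nu\in H$ is orthogonal to $z_{i\ell}$, we have $|\langle\nu,y_{i\ell}\rangle|\le\rho$. Therefore $|\langle\nu,z_{ij}\rangle-\lambda\langle\nu,z_{\ell j}\rangle|\le3\kappa\rho$. By Lemma 2, $|\langle\nu,z_{\ell j}\rangle|\ge\gamma-\rho\ge\gamma/2$. Hence $|\hat s-(1-\lambda)|\le6\kappa\rho/\gamma=\epsilon$, and $1-\lambda=(w_i-w_\ell)/(w_i+w_j)$. The duel count follows from Lemma 1 with $\dim H=2$. ∎

## Appendix C  Proof for Theorem 2

We follow the usual analysis of elimination [17]. With $w^*=\max_iw_i$,

$$\Delta_i=\frac{w^*-w_i}{K-1}\sum_{j=1}^K\frac{w_j}{(w^*+w_j)(w_i+w_j)}.\tag{6}$$

Each summand is at most $1/4$, so $\Delta_i\le(w^*-w_i)/2$.

The complement of $\mathcal E$ contributes at most $1$ to the regret. On $\mathcal E$, the anchor search contributes $O(KM\sigma^{-2}\log T)$. By Lemma 3, in phase $k$:

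- $\hat s>\epsilon_k$ implies $w_i>w_\ell$, and $\hat s\le\epsilon_k$ implies $w_i\le w_\ell+4\kappa\epsilon_k$;
- $\hat s<-\epsilon_k$ implies $w_i<w_\ell$, and $\hat s\ge-\epsilon_k$ implies $w_i\ge w_\ell-4\kappa\epsilon_k$.

So a best arm is never deactivated. The leader's weight never decreases in the first pass, and it ends at least $w^*-4\kappa\epsilon_k$. Every survivor of the second pass has weight at least $w^*-8\kappa\epsilon_k$. Consequently, all arms active in phase $k$ have $\Delta_i=O(\epsilon_k)$. The phase takes $O(K\gamma^{-2}\epsilon_k^{-2}\log T)$ duels, each containing an active arm.

*Weak regret.* For any $\epsilon>0$, the phases with $\epsilon_k>\epsilon$ cost $O(K\gamma^{-2}\epsilon^{-1}\log T)$, and the others cost $O(\epsilon T)$. Take $\epsilon=\sqrt{K\log T/(\gamma^2T)}$.

*Average regret.* If $\epsilon_*>1$, the regret is at most $\epsilon_*T$. Otherwise the phases take $O(K\gamma^{-2}\epsilon_*^{-2}\log T)=O(\epsilon_*T)$ duels, and the final leader has gap $O(\epsilon_*)$.

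In both cases, substituting $\gamma\ge\sigma/(14\kappa^2)$ completes the proof. ∎

## Appendix D  Proof for Theorem 3

Let $\tau=10\sigma_0\le1/2$. Split the evaluators into two nearly equal groups with indicator vectors $u,v$, so that $\|u\|^2,\|v\|^2\ge1/3$. Fix

$$b_1=\tfrac12\mathbf1+\tau u,\qquad b_2=\tfrac12\mathbf1+\tau v,\qquad b_i=\tfrac12\mathbf1\quad(i\ge3).$$

For any $w\in[1,2]^K$, set $a_i=b_i/w_i\in[1/4,1]^M$. Then all $\eta_{m,ij}\ge5/8$. The vectors $y_{13},y_{23}$ are orthogonal and have norm at least $\tau/(4\sqrt3)$. Every line through the origin makes an angle of at least $45^\circ$ with one of them, so $\sigma\ge\tau/(4\sqrt6)\ge\sigma_0$. By (6), $\Delta_i\ge(w^*-w_i)/9$.

We use the change-of-measure argument of [18]. From a base instance $0$, form instance $k$ by raising $w_k$ by $\epsilon$ while keeping $b$ fixed. All feedback means lie in $[-1/4,1/4]$ and change by at most $\tau\epsilon/4$. The KL divergence between $\pm1$ variables with means $y,y'$ is at most $(y-y')^2/(1-y'^2)$, which here is at most $\tau^2\epsilon^2/15$. Let $N_k$ count the plays of a set of pairs that includes all pairs whose feedback changes. The chain rule and Pinsker's inequality give

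$$\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le\tau\epsilon\sqrt{\mathbb E_0N_k/30}.\tag{7}$$

**Weak regret.** Take base weights $w=\mathbf1$ and $\epsilon=\min\{1,\sqrt{K/T}/\tau\}$. Let $N_k$ count the rounds containing arm $k$, so $\sum_kN_k\le2T$. By (7) and Jensen's inequality,

$$\frac1K\sum_k\mathbb E_kN_k\le\frac{2T}K+T\tau\epsilon\sqrt{\frac T{15K}}\le\frac45T.$$

Hence some instance $k$ has $R_T^W\ge\epsilon T/45$.

**Average regret.** Take base weights $w_1=w_2=1$ and $w_i=3/2$ for $i\ge3$. Let $\epsilon=\min\{1/2,(K/(\tau^2T))^{1/3}\}$. For $k\ge3$, only duels of $k$ against arm 1 or 2 change their law. Let $N_k$ count these duels.

If $\mathbb E_0\sum_{k\ge3}N_k\ge\epsilon T/4$, the base instance has $R_T^A\ge\epsilon T/144$. Otherwise, the average of (7) over $k\ge3$ is at most $\sqrt{\tau^2\epsilon^3T/(120(K-2))}<1/4$. Let $F_k$ be the fraction of the $2T$ selections that equal $k$. The average of $\mathbb E_0F_k$ over $k\ge3$ is at most $1/2$. So some $k$ has $\mathbb E_kF_k\le3/4$, and that instance has $R_T^A\ge\epsilon T/36$. ∎

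## Appendix E  Proof for Theorem 4

We use two standard facts on semialgebraic sets [20], and the constant rank theorem.

- **(F1)** A semialgebraic image in $\mathbb R^n$ of a semialgebraic set of dimension less than $n$ is null.
- **(F2)** A semialgebraic map from a set of dimension at most $n$ to $\mathbb R^n$ has a finite fiber over almost every point.
- **(F3)** A polynomial map on $\mathbb R^k$ attains its maximal rank $\varrho$ on an open set of full measure. Near each point of that set, its fiber is a manifold of dimension $k-\varrho$.

All exceptional sets below are semialgebraic, so Fubini's theorem applies.

Let $F_P$ be the linear map sending $\alpha\in\mathbb R^K$ to $(p_{ij}\alpha_i-p_{ji}\alpha_j)_{i<j}$, and let $V_P$ be its image. Call $P$ *regular* if all $p_{ij}\in(0,1)$ and $p_{ij}p_{jk}p_{ki}\ne p_{ji}p_{kj}p_{ik}$ for all triples. This is an open condition of full measure. For regular $P$, the map $F_P$ is injective on every set of at least three arms. So $P$ and the feedback determine $a$.

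**Step 1: $D<2$.** The number of feedback coordinates minus the number of parameters is

$$(M-1)\tbinom K2-MK=K(D-2)/2<0.$$

By (F3), the fiber through almost every instance contains a curve. Near the instance, distinct points of the curve have distinct matrices, by regularity. This proves (iii).

**Step 2: $M=2$ and $K\ge5$.** Fix $a$ such that, for each $i$, the vectors $a_i+a_j$ with $j\ne i$ are pairwise independent. Let $L_{ij}=-L_{ji}$ be the line through $a_i$ and $-a_j$.

For a competing bias $a'$, let $S=\{i:a_i'\ne a_i\}$ and $s=|S|$. If $s=0$, equal feedback forces $P'=P$, so let $s\ge1$. Call a pair $\{i,j\}$ meeting $S$ *free* if $a_i'\in L_{ij}$ and $a_j'\in L_{ji}$. The *type* of $a'$ consists of $S$ and its free pairs. There are finitely many types.

For fixed $i$, the lines $L_{ij}$ meet only at $a_i$. So each $i\in S$ lies in at most one free pair. Let $\varphi$ be the number of free pairs, and let $\psi\ge\varphi$ be the number of arms of $S$ lying in one. The biases $a'$ of this type form a set of dimension at most $2s-\psi$.

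Suppose a pair meets $S$ and is not free. Then the segment $[a_i',-a_j']$ meets $L_{ij}$ in at most one point. Equal feedback forces this point to be $y_{ij}$, so $p_{ij}$ is a semialgebraic function of $a'$. There are $n=s(2K-s-1)/2-\varphi$ such pairs, and

$$n-(2s-\psi)=\frac{s(2K-s-5)}2+(\psi-\varphi).\tag{8}$$

If $K\ge6$, then (8) is positive. By (F1), each type can occur only for a null set of $P$. This proves (i) for $K\ge6$; for $M>2$, apply the argument to two of the evaluators.

If $K=5$, then (8) is positive unless $s=5$ and $\psi=\varphi$. When $s=5$ we have $\psi=2\varphi$, so only the type with $s=5$ and no free pairs remains. For it, $n=10$, and (F2) leaves finitely many $a'$ for almost every $P$. Each determines $P'$, since $a_i'=-a_j'$ would force $a'_i=y_{ij}$ and make the pair free. This proves (ii) for $(M,K)=(2,5)$.

**Step 3: the remaining cases with $D>2$.** We claim that if $K\ge4$, $P$ is regular and $V_P\subseteq V_{P'}$, then $P'=P$.

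Fix $i$ and restrict to the pairs avoiding $i$. There $F_P$ has rank $K-1$, so $F_{P'}$ does too, and it is injective in the coordinates other than $i$. The vector $F_Pe_i\in V_{P'}$ vanishes on these pairs. Hence $F_Pe_i=\lambda_iF_{P'}e_i$, that is, $p_{ij}=\lambda_ip'_{ij}$ with $\lambda_i\ne0$.

Put $t_i=1/\lambda_i-1$. Then $p_{ij}t_i+p_{ji}t_j=p'_{ij}+p'_{ji}-1=0$. So any two of the $t_i$ either both vanish or have opposite signs. With three or more arms this forces $t=0$, which proves the claim.

If $K=4$ and $M\ge4$, the evaluators' feedback vectors span $V_P$ for almost every $a$. They lie in $V_{P'}$ for each compatible $P'$, so $P'=P$.

If $K=5$ and $M\ge3$, the first two evaluators leave finitely many candidates $P'\ne P$. For each, $V_P\cap V_{P'}$ is a proper subspace of $V_P$. The feedback of almost every third evaluator avoids all these subspaces. This completes (i).

**Step 4: $(M,K)=(3,4)$.** The feedback map is a polynomial map of $\mathbb R^{18}$ to itself. If its Jacobian is nonzero somewhere, preimages of null sets are null, and (F2) gives (ii). Its differential is

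$$\dot y_{ij}=\dot p_{ij}(a_i+a_j)+p_{ij}\dot a_i-p_{ji}\dot a_j.$$

Take $a_i=e_i$ and $p_{i4}=1/2$ for $i\le3$, with $a_4=0$ and $p_{12}=p_{23}=p_{31}=1$. A kernel vector has $\dot a_i\in\mathbb R(e_i+e_{i+1})$ and $\dot a_i-\dot a_4\in\mathbb Re_i$ for $i\le3$, where $i+1$ is taken cyclically in $\{1,2,3\}$. So $\dot a_4$ lies in all three coordinate planes and is zero. It follows that $\dot a=0$ and $\dot p=0$. ∎

## Appendix F  Proof for Theorem 5

**Lemma 4** (Two Disjoint Graphs). *Let $K\ge9$. For almost every $r\in(\mathbb R^2)^K$ and every pair $e$ of arms, there are edge-disjoint graphs $B_1,B_2$ on the arms, both avoiding $e$, such that:*

*(a) if $v_i+v_j\in\mathbb R(r_i+r_j)$ on all edges of $B_1$, then $v=\lambda r$ for some $\lambda$;*

*(b) if $g_i-g_j\in\mathbb R(r_i+r_j)$ on all edges of $B_2$, then $g$ is constant.*

*Proof.* We first prove (a) for the complete graph on $\{1,\dots,5\}$, and (b) for the complete graph on $\{6,\dots,9\}$. Each asserts a lower bound on the rank of a matrix polynomial in $r$, so one example suffices.

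For (a), take $r_1,\dots,r_5=(1,0),(0,1),(1,1),(1,2),(0,0)$. The edges at arm 5 give $v_i=\lambda_ir_i-v_5$. The other edges give

$$(\lambda_i-\lambda_j)\det(r_i,r_j)=2\det(v_5,r_i+r_j).$$

Divide by $\det(r_i,r_j)$ and sum around the triangles $123$ and $124$. This shows that $v_5$ is a multiple of both $(2,2)$ and $(1,3)$. So $v_5=0$, and all $\lambda_i$ are equal.

For (b), take $r_9=0$ and $r_6,r_7,r_8$ pairwise independent. Then $g_i-g_9=\lambda_ir_i$. The other edges give $\lambda_i=-\lambda_j$ on a triangle, so all $\lambda_i=0$.

Both properties persist when a new arm $i$ is joined to two old arms $j,k$. Indeed, $v_i-\lambda r_i$, respectively $g_i-g_j$, is then a multiple of both $r_i+r_j$ and $r_i+r_k$, which are generically independent. We extend the two complete graphs as follows.

- In $B_1$, join $6,7$ and every $i\ge10$ to $\{1,2\}$, and join $8,9$ to $\{3,4\}$.
- In $B_2$, join $1,2$ to $\{8,9\}$, and join $3,4,5$ and every $i\ge10$ to $\{6,7\}$.

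These graphs are edge-disjoint and avoid $\{5,8\}$. Relabel the arms so that this pair is $e$. ∎

**Identifiability.** Let $M=2$, and fix $r$ as in Lemma 4 with all $r_i+r_j\ne0$. Put $g=f'-f$, translated so that $g_1=0$. By rescaling $(x',r')$, assume that $r'$ has norm $0$ or $1$. Equal feedback means

$$x_{ij}(r_i+r_j)=x'_{ij}(r_i'+r_j')+g_i-g_j,\tag{9}$$

which does not involve $f$.

Call a pair *free* if both $r_i'+r_j'$ and $g_i-g_j$ lie in $\mathbb R(r_i+r_j)$. For any other pair, the set $g_i-g_j+\mathbb R(r'_i+r'_j)$ meets that line in at most one point. So $x_{ij}$ is a semialgebraic function of $(r',g)$.

Fix the set $N$ of non-free pairs, and suppose $e\in N$. Take $B_1,B_2$ avoiding $e$. Each edge imposes one linear equation in (a) or (b), and only the equations of edges in $N$ can fail. Hence the normalized $r'$ ranges over a set of dimension at most $|B_1\cap N|$, and $g$ over a set of dimension at most $|B_2\cap N|$. The total is at most $|N|-1$. By (F1), this can occur only for a null set of $x$.

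So for almost every $x$ all pairs are free. Then $r'=\lambda r$ and $g=0$, and (9) gives $x=\lambda x'$, with $\lambda\ne0$ because $x\neq0$. For $M>2$, apply this to each pair of evaluators. The scalar $\lambda$ is the same for all of them.

**Sharpness.** Let $M=2$ and $5\le K\le8$, and normalize $f_1=0$. By (F3), the fiber through almost every instance contains a manifold of dimension at least $4K-2-\binom K2\ge2$.

For $x$ in an open set of full measure, the linear map $(r,f)\mapsto y$ is injective. Again one example suffices: let $x_{ij}$ vanish exactly on the path $1,2,\dots,K$. Then $y=0$ forces $f=0$, and $r_i+r_j=0$ on the complement of the path. That complement is connected and contains a triangle, so $r=0$.

Thus, near the instance, the projection of the manifold to the coordinate $x'$ is continuous and injective. Its image cannot lie in the line $\mathbb Rx$. ∎

## Appendix G  Proofs for Theorem 6 and Corollary 1

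**Theorem 6.** Constants here depend only on $M$, the core and $\mu$. Let $\rho=\sqrt{\log T/n}$. We may assume that $T\ge K$ and that $\rho$ is below a small constant, since otherwise the bound is trivial. By Hoeffding's inequality, all $\hat y_{ij}$ have error $O(\rho)$, except with probability $O(1/T)$.

*The core.* Let $\omega$ be its parameter vector. By Theorem 4 and (F3), for almost every $\omega$ the fiber is $\{\omega\}$ and the differential of the feedback map is injective. Hence $\|\omega'-\omega\|=O(\|y(\omega')-y(\omega)\|)$ on the whole parameter box. This holds near $\omega$ by Taylor's theorem, and elsewhere by compactness. The least-squares fit therefore has error $O(\rho)$. We may also assume that $a_1,a_2,a_3$ are not collinear.

*The other arms.* By (1), $y_{ij}+a_j=p_{ij}(a_i+a_j)$. The true parameters of arm $i$ have residual $O(\rho)$, so the fitted ones satisfy

$$\|\hat p_{ij}(\hat a_i+a_j)-p_{ij}(a_i+a_j)\|=O(\rho)\qquad(j\le6).$$

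Since $\|p_{ij}(a_i+a_j)\|\ge\mu^2$ and $\|\hat a_i+a_j\|\le2$, we get $\hat p_{ij}\ge\mu^2/4$. Thus $\hat a_i-a_i$ is within $O(\rho)$ of each line $\mathbb Rv_j$, where $v_j=a_i+a_j$. Moreover,

$$v_1\wedge v_2+v_2\wedge v_3+v_3\wedge v_1=(a_2-a_1)\wedge(a_3-a_1),$$

which is nonzero and does not depend on $i$. As $\|v_j\|\le2$, two of the three lines meet at an angle bounded below. Hence $\|\hat a_i-a_i\|=O(\rho)$, uniformly in $i$.

*The scores.* Condition on the first two steps of the algorithm. Then $\|\hat a_i+\hat a_j\|\ge\mu/2$. So the terms averaged in $\hat\theta_i$ are independent, bounded by a constant, and have mean $\theta_i+O(\rho)$. By Hoeffding's inequality, all scores have error $O(\rho)$, except with probability $O(1/T)$. The regret is at most

$$7Kn+O(\rho T)+O(1)=O\big((K\log T)^{1/3}T^{2/3}\big).\qquad∎$$

**Corollary 1.** Let $\Omega$ be the compact set of additive-bias instances $(P,\eta)$ whose average $\eta_{m,ij}$ is at least $1/2$. This condition is equivalent to $\sum_{i,m}r_i(m)\ge0$. For $\rho=1,\frac12,\dots$, estimate all $y_{ij}$ within $\rho$ by Lemma 1, whose proof does not use the BT model. Stop when all instances of $\Omega$ within $\rho$ of the estimates share a Borda winner, and then play that arm against itself. On $\mathcal E$, this arm is optimal.

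Almost every instance in the statement has a unique Borda winner $i^*$ and satisfies the conclusion of Theorem 5. An instance of $\Omega$ with the same feedback has $\lambda>0$, and hence the same unique winner.

The instances of $\Omega$ with a Borda winner other than $i^*$ form a compact set. Their feedback is therefore at distance at least some $\rho_0\in(0,1]$ from the true feedback, in the norm $\max_{i,j}\|\cdot\|$. On $\mathcal E$, the algorithm stops once $2\rho<\rho_0$, after $O(K^2M\rho_0^{-2}\log T)$ duels. ∎
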